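# What Single Seeds Reveal about Seed Sets in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The influence matrix of a social network records, for each pair of nodes $u$ and $v$, the probability that $v$ is activated when $u$ is the only seed. In this paper, we ask how much this matrix says about larger seed sets in the linear threshold model. We first show that it determines neither the edge weights nor the exact influence spread of seed sets. In contrast, we show that it determines the influence of every seed set on every node within a factor of $e\approx2.718$, for every graph and any number of seeds. The estimate is a discounted sum of single-seed influences, with discounts computed from the influence of the seeds on one another. It is exact on directed acyclic graphs, and the factor $e$ is optimal among estimates that use only the individual influences of the seeds in the set. Based on this result, we give a deterministic polynomial-time algorithm that sees only the influence matrix and selects seeds achieving at least $1/(3e)$ of the optimal spread.**

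***Keywords*—influence maximization; linear threshold model; influence matrix; maximal inequality**

## I. Introduction

Influence maximization asks for a few initial adopters, called seeds, whose joint influence on a social network is as large as possible. Kempe, Kleinberg and Tardos [1] formulated the problem for the *independent cascade (IC)* model, the *linear threshold (LT)* model, and the *triggering* model, which contains both. The difficulty is that the audiences of different seeds overlap. The joint influence of $k$ seeds lies between the maximum and the sum of their individual influences, and these bounds can differ by a factor of $k$.

Chen, Yuan and Zhang [2] prove that exact influence computation in the LT model is #P-hard, but that activation probabilities obey a linear recurrence in directed acyclic graphs (DAGs). Their LDAG algorithm therefore replaces the surroundings of each node by a DAG. It chooses this DAG by the values $\mathit{Inf}(u,v)$, the probability that $v$ is activated when $u$ is the only seed, and then uses it to evaluate *sets* of seeds. This raises a question that, to our knowledge, has not been studied: *how much do the single-seed influences say about the influence of a seed set?*

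In the IC model, the individual influences of the seeds say very little. Suppose that each of $k$ seeds has an edge of probability $1/k$ to $v$. Alternatively, suppose that all of them have edges of probability 1 to a relay node, which has an edge of probability $1/k$ to $v$. Each seed has the same influence on $v$ and on the other seeds in both cases. Yet together they activate $v$ with probability at least $1-1/e$ in the first case and $1/k$ in the second. We show that the LT model allows no such gap.

First, we study influence computation (Section III). For a seed set $S$, give each seed $a$ a discount factor $z(a)$ satisfying
$$z(a)=\max\Big\{0,\;1-\sum_{b\in S\setminus\{a\}}z(b)\,\mathit{Inf}(b,a)\Big\}. \tag{I.1}$$
Such factors always exist. Our main result is that the probability $ap(v,S)$ that $S$ activates $v$ satisfies
$$\sum_{b\in S}z(b)\,\mathit{Inf}(b,v)\;\le\;ap(v,S)\;\le\;e^{r}\sum_{b\in S}z(b)\,\mathit{Inf}(b,v).$$
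Here $r\in[0,1]$ is the largest total weight that a seed receives from its own strongly connected component. In a DAG, $r=0$ and the formula is exact. For every $r$, no estimate based on the individual influences of the seeds in $S$ can improve the factor $e^r$. Even the full matrix can leave an ambiguity arbitrarily close to $e/(e-1)$.

Next, we study seed selection when only the matrix is known (Section IV). The inequality behind our main result yields a linear programming relaxation of influence maximization, which we round deterministically to a $1/(3e)$-approximation. In the triggering model, the same information cannot guarantee a ratio above $3/k$.

In summary, a linear formula that is exact on DAGs holds on all LT graphs up to the sharp factor $e$. Consequently, single-seed statistics suffice for both estimating and maximizing influence within constant factors. Our results are theoretical, and we report no experiments.

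### A. Related work

The expression of LT influence as a sum over simple paths appears in [2], [3]. Goyal et al. [4] write the spread of a set exactly as a sum of single-seed spreads, but each is measured in a different subgraph, with the other seeds deleted. Khim et al. [5] bound the spread using the edge weights, with a gap that depends on the graph.

When the graph is available, reverse sampling gives a $(1-1/e-\varepsilon)$-approximation for influence maximization [6]; see [7], [8] for recent nearly linear running times. Our algorithm has a smaller ratio and addresses a setting in which those methods cannot be run. Work on learning from cascades [9], [10] uses samples of whole cascades, whereas we use only single-seed marginals.

For a transient Markov chain, the probability of hitting a finite set is a nonnegative combination of single-state hitting probabilities. This is the classical equilibrium potential [11], and our DAG case is an instance of it. Benjamini, Pemantle and Peres [12] give a related capacity estimate. Liu et al. [13] use a similar linear formula in a linear surrogate for influence propagation. These results do not cover LT graphs with cycles, where the relevant walk stops upon meeting its own past and is not Markovian. Our main technical contribution, Lemma 3, measures the worst-case cost of this memory. It implies an LT analogue, with a factor $e$, of an inequality that Kozma and Nitzan [14] proposed for bond percolation.

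We borrow several tools. Splitting a path at its first intersection with an earlier path is the basic step of the lace expansion [15]. The distribution used in Lemma 3 is the equal-revenue distribution, as used in robust pricing [16]. Our rounding combines an inequality of Dawson and Sankoff [17] with pipage rounding [18].

## II. Linear threshold model and the influence matrix

An *influence graph* $G=(V,E,w)$ has $n$ nodes and weights $w(u,v)\ge0$, positive exactly on $E$, with $w(v,v)=0$ and $\sum_u w(u,v)\le1$ for every $v$. Each node draws an independent uniform threshold from $[0,1]$. Starting from a seed set $S$, a node becomes active once the total weight from its active in-neighbors reaches its threshold.

Let $ap(v,S)$ be the probability that $v$ is eventually active, and let $\sigma(S)=\sum_v ap(v,S)$ be the *influence spread*. The *influence matrix* has entries $\mathit{Inf}(u,v)=ap(v,\{u\})$. Its diagonal entries are 1, and its row sums are $\sigma(u)=\sigma(\{u\})$.

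We use the live-edge description of the model. Independently, every node $v$ *picks* at most one node, choosing $u$ with probability $w(u,v)$. The *trace* of $v$ is the longest sequence of distinct nodes $X_0=v,X_1,\dots,X_T$ in which each node picks the next. Let $R(v)$ be its set of nodes. If $X_T$ picks an earlier node $X_j$, we set $J=j$. If $X_T$ picks nothing, we set $J=\infty$.

*Proposition 1 (Claim 2.6 of [1]):* For all $v$ and $S$, $ap(v,S)=\Pr(R(v)\cap S\ne\emptyset)$.

A *backward path* from $x_0$ is a sequence $\pi=(x_0,\dots,x_t)$ of distinct nodes, with $t\ge0$. Its weight $w(\pi)=\prod_{i<t}w(x_{i+1},x_i)$ is the probability that the trace of $x_0$ begins with $\pi$. We write $\mathrm{end}(\pi)=x_t$ and $\pi^\circ=\{x_0,\dots,x_{t-1}\}$.

Given a vector $z\in\mathbb R^V$, write $z(A)=\sum_{b\in A}z(b)$, and define the *potential* of $z$ by
$$U(x)=\sum_{b}z(b)\,\mathit{Inf}(b,x)=\mathbb E\big[z(R(x))\big].$$
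For $x\notin A$, let $U_A(x)$ be the sum of $w(\pi)\,z(\mathrm{end}(\pi))$ over all backward paths from $x$ that avoid $A$. Then $U_\emptyset=U$. If $z\ge0$, then $0\le U_A(x)\le U(x)$.

Finally, let $\mathcal H(x,A)$ be the set of backward paths from $x$ whose last node, and no other, lies in $A$.

*Lemma 2:* The following hold for every $z\in\mathbb R^V$.

(a) For $x\notin A$,
$$U(x)=U_A(x)+\sum_{\pi\in\mathcal H(x,A)}w(\pi)\,U_{\pi^\circ}(\mathrm{end}(\pi)).$$

(b) Condition on the trace beginning with a path $(x_0,\dots,x_t)$ of positive weight, and let $A=\{x_0,\dots,x_{t-1}\}$. Then the expectation of $\sum_{i=t}^{T}z(X_i)$ is $U_A(x_t)$. For $j<t$, the probability that $J=j$ is the total weight of the paths in $\mathcal H(x_t,A)$ that end at $x_j$.

*Proof.* For (a), split each backward path that meets $A$ at its first node in $A$. This gives a path $\pi\in\mathcal H(x,A)$ followed by a backward path from $\mathrm{end}(\pi)$ avoiding $\pi^\circ$, and the correspondence is a bijection.

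For (b), the conditioning involves only the picks of nodes in $A$. Hence the trace continues along a given backward path from $x_t$ avoiding $A$ with probability equal to its weight, which gives the expectation. Also, $J=j$ exactly when the picks starting at $x_t$ follow a path in $\mathcal H(x_t,A)$ ending at $x_j$. These events are disjoint and involve only picks of nodes outside $A$. □

## III. Influence computation from the influence matrix

In this section, we first show what the matrix cannot determine, and then prove the discount formula. Both depend on the following parameter.

*Definition 1 (Feedback):* Let $C(a)$ be the strongly connected component containing $a$. The *feedback* of a nonempty set $S$ is
$$r(S)=\max_{a\in S}\sum_{u\in C(a)}w(u,a).$$

Thus $0\le r(S)\le1$, and $r(S)=0$ when no seed lies on a directed cycle.

### A. Limits for general graphs

*Theorem 1:* For every $\delta>0$, there are two influence graphs with the same nodes and the same influence matrix, and a seed set whose spreads in the two graphs have ratio at least $e/(e-1)-\delta$.

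*Proof.* Take $k\ge2$ and nodes $h_1,\dots,h_k,s_1,\dots,s_k$, with indices modulo $k$.

- In $G$, node $h_1$ picks a uniformly random $s_i$, every $s_i$ picks $h_2$, and $h_i$ picks $h_{i+1}$ for $i\ne1$.
- In $G'$, node $h_i$ picks $s_i$ with probability $1/k$ and $h_{i+1}$ otherwise, and $s_i$ picks $h_{i+1}$.

Add to both graphs $M$ nodes that always pick $h_1$.

In either graph, the picks always form exactly one cycle. It contains every $h_i$, and it contains a given $s_i$ with probability $1/k$. Every node off the cycle picks a node on it, so $R(x)$ consists of $x$ and the cycle. Therefore, in both graphs, $\mathit{Inf}(h_i,x)=1$ for all $x$, $\mathit{Inf}(s_i,x)=1/k$ for $x\ne s_i$, and the added nodes influence only themselves.

The cycle meets $S=\{s_1,\dots,s_k\}$ with probability 1 in $G$, and with probability $1-(1-1/k)^k$ in $G'$. Taking $k$ and then $M$ large proves the theorem. □

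The ambiguity can be larger if we observe only the rows of the seeds in question.

*Theorem 2:* For every $r\in[0,1]$ and $\delta>0$, there are influence graphs $G,G'$ on the same nodes, a set $S$ with feedback $r$ in both, and a node $v$, such that

(a) $\mathit{Inf}_G(b,x)=\mathit{Inf}_{G'}(b,x)$ for all $b\in S$ and all nodes $x$;

(b) both $ap_G(v,S)/ap_{G'}(v,S)$ and $\sigma_G(S)/\sigma_{G'}(S)$ are at least $e^r-\delta$.

*Proof.* Take a complete $D$-ary tree of height $D\ge2$, and let $S$ be its leaves. Each internal node picks a uniformly random child. Each leaf picks each of its $D$ proper ancestors with probability $r/D$. Then $r(S)=r$.

By symmetry, all row and column sums of the influence matrix restricted to $S\times S$ have one value $L\ge1$. For any leaf $a$, we have $L=\mathbb E|R(a)\cap S|$.

To bound $L$, fix heights $0=\ell_0<\ell_1<\dots<\ell_j\le D$. Consider the event that the trace of $a$ begins with the following $j$ rounds. In round $i$, the current leaf picks its ancestor of height $\ell_i$. That ancestor picks a child whose subtree does not contain the current leaf, and the trace then descends to a leaf.

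Before round $i$, all visited nodes lie in the subtree of height $\ell_{i-1}$ containing the current leaf. Hence the round visits only new nodes, and its conditional probability is $(r/D)(1-1/D)$. For fixed $j$, different height sequences give disjoint events, each implying $|R(a)\cap S|\ge j+1$. Thus
$$L\ge\sum_{j=0}^{D}\binom Dj\Big(\frac{r(D-1)}{D^2}\Big)^j=\Big(1+\frac{r(D-1)}{D^2}\Big)^D.$$
The right side tends to $e^r$ as $D\to\infty$.

Now add $M$ nodes that no node picks, and let $v$ be any of them.

- In $G$, each added node picks the root. Its trace descends to a uniformly random leaf and stops there, because all ancestors of that leaf have been visited. So $\mathit{Inf}_G(b,v)=1/|S|$ for $b\in S$, and $ap_G(v,S)=1$.
- In $G'$, each added node picks each leaf with probability $1/(L|S|)$. So $\mathit{Inf}_{G'}(b,v)=\sum_{a\in S}\mathit{Inf}(b,a)/(L|S|)=1/|S|$ for $b\in S$, and $ap_{G'}(v,S)=1/L$.

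The traces of tree nodes have the same distribution in both graphs, which proves (a). The first ratio in (b) is $L$, and the second tends to $L$ as $M\to\infty$. □

### B. The discount formula

We now match Theorem 2 with an upper bound. For a Markov chain, the potential of a nonnegative vector is a supermartingale, so it reaches 1 with probability at most its initial value. Along a trace this fails, because $U(X_t)$ counts paths that return to nodes already visited.

The proof below uses the fact that, when the potential first reaches a level $\lambda$, all earlier nodes have potential below $\lambda$. Returning paths cause a large loss only if they return to a node whose potential is just below $\lambda$. Choosing $\lambda$ at random controls this loss.

*Lemma 3:* Let $z\in\mathbb R^V$ be nonnegative, and suppose that its potential satisfies $U(a)\ge1$ for all $a$ in a nonempty set $S$. Then, for every node $v$,
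$$ap(v,S)\le e^{r(S)}\,U(v).$$

*Proof.* Write $r=r(S)$, and consider the trace of $v$. Let $Y=U(X_J)$ if $J<\infty$, and $Y=0$ otherwise. Let $\tau$ be the first index with $X_\tau\in S$. For $\lambda\in(0,1]$, let $\tau_\lambda$ be the first index with $U(X_{\tau_\lambda})\ge\lambda$. Either index is $\infty$ if it does not exist. Define
$$H=\{\tau<\infty\},\qquad B=\{J<\tau<\infty\}.$$
By Proposition 1, $\Pr(H)=ap(v,S)$.

On $B$, the seed $X_\tau$ lies on the cycle $X_J,\dots,X_T$, so it picks a node in its own component. Conditioning on the trace up to $X_\tau$ does not affect the pick of that seed. Hence
$$\Pr(B)\le r\Pr(H). \tag{III.2}$$

Next, fix a possible beginning $\pi=(x_0,\dots,x_t)$ of the trace. Apply Lemma 2(a) at $x_t$ with $A=\pi^\circ$, and bound each restricted potential inside the sum by the unrestricted one. Lemma 2(b) and $z\ge0$ then give
$$\begin{aligned}
U(x_t)&\le U_A(x_t)+\sum_{j<t}\Pr(J=j\mid\pi)\,U(x_j)\\
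&\le\mathbb E\big[z(R(v))+Y\,\mathbf 1\{J<t\}\;\big|\;\pi\big].
\end{aligned}\tag{III.3}$$

Define $\Delta_\lambda=\lambda-Y\,\mathbf 1\{J<\tau_\lambda\}$ if $\tau_\lambda<\infty$, and $\Delta_\lambda=0$ otherwise. The event $\{\tau_\lambda<\infty\}$ is partitioned by the beginnings $\pi$ that end at index $\tau_\lambda$, and each has $U(x_t)\ge\lambda$. Multiplying (III.3) by $w(\pi)$ and summing over them, we obtain
$$\mathbb E[\Delta_\lambda]\le\mathbb E[z(R(v))]=U(v).$$

If $J<\tau_\lambda$, then $Y<\lambda$ by the definition of $\tau_\lambda$. In particular, $\Delta_\lambda\ge0$. On $H$ we have $\tau_\lambda\le\tau$, so there $J<\tau_\lambda$ implies both $Y<\lambda$ and $B$. Therefore, on every outcome,
$$\Delta_\lambda\ge\lambda\,\mathbf 1_H-Y\,\mathbf 1\{Y<\lambda\}\,\mathbf 1_B.$$
It follows that, for every $\lambda\in(0,1]$,
$$\lambda\Pr(H)-\mathbb E\big[Y\,\mathbf 1\{Y<\lambda\}\,\mathbf 1_B\big]\le U(v). \tag{III.4}$$

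Finally, put $c=e^{-r}$. Draw $\Lambda\in[c,1]$ independently of the trace, with $\Pr(\Lambda>y)=\min\{1,c/y\}$ for $0<y<1$. Then
$$\mathbb E[\Lambda]=c+\int_c^1\frac cy\,dy=c(1+r),$$
and $y\Pr(\Lambda>y)\le c$ for every $y\ge0$. Averaging (III.4) over $\lambda=\Lambda$ and applying (III.2) yields
$$U(v)\ge c(1+r)\Pr(H)-c\Pr(B)\ge c\Pr(H).\qquad\square$$

The vector $z$ in Lemma 3 need not be supported on $S$. Concentrating it on one node $u$ gives
$$\mathit{Inf}(u,v)\ge\frac1e\cdot ap(v,S)\cdot\min_{a\in S}\mathit{Inf}(u,a),$$
which is the analogue of the inequality in [14] mentioned earlier.

*Definition 2 (Discount vector):* A *discount vector* of $S$ is a vector $z$ that vanishes outside $S$ and satisfies (I.1) for every $a\in S$.

*Theorem 3:* In every influence graph, every nonempty seed set $S$ has a discount vector. For every discount vector $z$ of $S$ and every node $v$,
$$\sum_{b\in S}z(b)\,\mathit{Inf}(b,v)\le ap(v,S)\le e^{r(S)}\sum_{b\in S}z(b)\,\mathit{Inf}(b,v).$$

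*Proof.* The right side of (I.1) defines a continuous map from $[0,1]^S$ to itself, so a solution exists by Brouwer's fixed point theorem. Since $\mathit{Inf}(a,a)=1$, Equation (I.1) is equivalent to
$$z(a)\ge0,\qquad U(a)\ge1,\qquad z(a)\,(U(a)-1)=0\qquad(a\in S). \tag{III.5}$$
The upper bound now follows from Lemma 3.

For the lower bound, let $S'=\{a:z(a)>0\}$. If the trace of $v$ misses $S'$, then $z(R(v))=0$. Otherwise, condition on its beginning up to its first node $a\in S'$, and let $A$ be the set of earlier nodes. By Lemma 2(b), the conditional expectation of $z(R(v))$ is $U_A(a)\le U(a)=1$. Hence
$$U(v)\le ap(v,S')\le ap(v,S).\qquad\square$$

To compute an estimate, we do not need to find a fixed point. Consider the following linear program, with $|S|$ variables:
$$\hat\sigma(S)=\min\Big\{\sum_{b\in S}z(b)\,\sigma(b)\;:\;z\ge0,\ \ \sum_{b\in S}z(b)\,\mathit{Inf}(b,a)\ge1\ \text{ for all }a\in S\Big\}.$$

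*Corollary 4:* For every nonempty $S$,
$$\hat\sigma(S)\le\sigma(S)\le e^{r(S)}\hat\sigma(S).$$
The same bounds hold for $ap(v,S)$ if $\sigma(b)$ is replaced by $\mathit{Inf}(b,v)$ in the objective.

*Proof.* A discount vector is feasible, so Theorem 3 gives the lower bound. Lemma 3, applied to an optimal solution, gives the upper bound. For the spread, sum both inequalities over $v$. □

By Theorem 2, the factor $e^{r(S)}$ is the best possible for this information. The estimate also tolerates measurement error. If each coefficient is known within a factor $1\pm\varepsilon$, with $\varepsilon<1$, then rescaling feasible solutions shows that the optimum changes by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$.

### C. Uniqueness of the discounts

Two nodes that always pick each other have a singular influence matrix and many discount vectors. Any slack in the weights removes this degeneracy.

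*Theorem 4:* Suppose that $\sum_u w(u,v)<1$ for every $v$. Then all principal minors of the influence matrix are positive. In particular, the matrix is invertible and every nonempty seed set has exactly one discount vector.

*Proof.* Let $\gamma=\max_v\sum_u w(u,v)<1$. Suppose that $z$, of arbitrary signs, is supported on $S$ and that its potential vanishes on $S$. Let $\mu$ be the maximum of $|U_A(x)|$ over all $A$ and all $x\notin A$.

If $x\in S$, then $U(x)=0$. The paths in $\mathcal H(x,A)$ have total weight $\Pr(R(x)\cap A\ne\emptyset)\le\gamma$, so Lemma 2(a) gives $|U_A(x)|\le\gamma\mu$.

If $x\notin S$, then $z(x)=0$, and splitting off the first step gives
$$U_A(x)=\sum_{y\notin A\cup\{x\}}w(y,x)\,U_{A\cup\{x\}}(y).$$
Again $|U_A(x)|\le\gamma\mu$.

Thus $\mu=0$, and $z(x)=U_{V\setminus\{x\}}(x)=0$ for every $x$. So every principal minor is nonzero. The same holds after multiplying all weights by any $t\in[0,1]$. The minors are continuous in $t$ and equal 1 at $t=0$, so they are positive.

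Finally, if a matrix $P$ has positive principal minors, then for every $q$ the system $z\ge0$, $Pz\ge q$, $z^{\top}(Pz-q)=0$ has exactly one solution [19]. System (III.5) has this form. □

## IV. Influence maximization from the influence matrix

Suppose now that we are given the influence matrix and an integer budget $1\le k\le n$, but not the graph. Let $\mathrm{OPT}$ be the largest spread of $k$ seeds. By Corollary 4, maximizing $\hat\sigma$ over all sets of size $k$ achieves at least $\mathrm{OPT}/e$, but this search takes exponential time. In this section, we obtain a constant ratio in polynomial time.

### A. Linear programming relaxation

We assign each node a fractional seed value $x(a)$ and solve
$$\begin{aligned}
\text{maximize}\quad&\sum_a\sigma(a)\,x(a)\\
\text{subject to}\quad&\sum_a\mathit{Inf}(b,a)\,\sigma(a)\,x(a)\le\sigma(b)\quad\text{for all }b\in V,\\
&\sum_a x(a)\le k,\qquad x\ge0.
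\end{aligned}\tag{IV.6}$$
The constraint for $b$ contains the term $\sigma(b)x(b)$, and $\sigma(b)\ge1$. It therefore implies $x(b)\le1$.

*Lemma 5:* The optimum of (IV.6) is at least $\mathrm{OPT}/e$.

*Proof.* Let $S^*$ be an optimal seed set. Minimize $\sum_{b\in V}z(b)\sigma(b)$ over nonnegative $z\in\mathbb R^V$ whose potential is at least 1 on $S^*$. By Lemma 3, summed over $v$, the minimum is at least $\mathrm{OPT}/e$.

By linear programming duality, there is $y\ge0$, supported on $S^*$, such that $\sum_a y(a)\ge\mathrm{OPT}/e$ and $\sum_a\mathit{Inf}(b,a)y(a)\le\sigma(b)$ for all $b\in V$. Put $x(a)=y(a)/\sigma(a)$. Then $x$ satisfies the first family of constraints, so $x\le1$. Since $x$ is supported on $S^*$, it also satisfies the budget. □

### B. Rounding algorithm

The rounding is guided by the quadratic function
$$Q(x)=\frac23\sum_a\sigma(a)\,x(a)-\frac13\sum_{a\ne b}\sigma(a)\,\mathit{Inf}(b,a)\,x(a)\,x(b),$$
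where the second sum is over ordered pairs.

*Lemma 6:* For every seed set $S$, $\sigma(S)\ge Q(\mathbf 1_S)$.

*Proof.* For every integer $N\ge0$,
$$\mathbf 1\{N\ge1\}\ge\frac{N(5-N)}6=\frac23N-\frac13\binom N2.$$
Apply this to $N=|R(v)\cap S|$, whose expectation is $\sum_{a\in S}\mathit{Inf}(a,v)$.

The quantity $\binom N2$ counts the ordered pairs $(a,b)$ of seeds for which $a$ precedes $b$ on the trace. By Lemma 2(b) with $z=\mathbf 1_{\{b\}}$, and the bound $U_A\le U$, this event has probability at most $\mathit{Inf}(a,v)\,\mathit{Inf}(b,a)$. Taking expectations and summing over $v$ proves the lemma. □

**Algorithm 1** Seed selection from the influence matrix

```
1: compute the row sums σ(a) and an optimal solution x of (IV.6)
2: while x has two fractional coordinates a and b do
3:     consider the segment of points in [0,1]^V obtained by
       changing x(a) and x(b) while keeping their sum fixed
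4:     move x to an endpoint of this segment with the larger Q
5: end while
6: if a fractional coordinate remains, set it to 0 or 1,
   whichever gives the larger Q
7: return S = {a : x(a) = 1}, padded arbitrarily to size k
```

*Theorem 5:* Given only $k$ and the influence matrix of an LT influence graph, with rational entries, Algorithm 1 runs in deterministic polynomial time and returns $k$ seeds with spread at least $\mathrm{OPT}/(3e)$.

*Proof.* Let $F$ be the optimum of (IV.6). Multiply the constraint for $b$ by $x(b)$ and sum over $b$. This shows that, after line 1, the second sum in $Q(x)$ is at most $F$. Hence $Q(x)\ge F/3$.

On the segment in line 3, write the two coordinates as $x(a)+t$ and $x(b)-t$. The coefficient of $t^2$ in $Q$ is
$$\tfrac13\big(\sigma(a)\,\mathit{Inf}(b,a)+\sigma(b)\,\mathit{Inf}(a,b)\big)\ge0.$$
So $Q$ is convex on the segment, and line 4 does not decrease it. Each iteration preserves $\sum_a x(a)$ and makes at least one more coordinate integral.

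Line 6 does not decrease $Q$, because $Q$ is affine in each coordinate. It respects the budget, because $k$ is an integer. Padding does not decrease the spread. Lemmas 6 and 5 now give
$$\sigma(S)\ge F/3\ge\mathrm{OPT}/(3e).$$

The algorithm solves one linear program with $n$ variables and then evaluates $Q$ at $O(n)$ points. The coordinates of all these points can be written over the common denominator of the initial solution, so the running time is polynomial. □

**Comparison with the triggering model.** In the triggering model, every node independently draws a set of in-neighbors and becomes active once any member of that set is active. There, no algorithm that sees only the matrix can guarantee an expected ratio above $3/k$.

To see this, take $k^2$ candidates with no incoming edges, and $k^2$ followers. Hide a uniformly random set $K$ of $k$ candidates, one of which is distinguished. Each follower draws a uniformly random member of $K$. If it draws the distinguished member, it also includes all candidates outside $K$ in its set.

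Every candidate influences every follower with probability $1/k$, so the matrix does not depend on $K$. Thus any $k$ seeds $S$ chosen from the matrix satisfy $\mathbb E|S\cap K|\le1$. They activate each follower with probability at most $(|S\cap K|+1)/k$, so their expected spread is at most $3k$. The spread of $K$ exceeds $k^2$.

## V. Future work

Several questions remain. First, the factor $e$ is optimal when only the rows of the seeds are used. With the full matrix, our results place the best factor between $e/(e-1)$ and $e$, and we do not know its value. Second, the graphs in Theorem 1 have incoming weights summing to exactly 1, and one may ask how much slack is needed for the matrix to determine the weights. Third, our tight examples are directed, and undirected graphs with uniform weights may admit a smaller constant. Finally, we do not know the best approximation ratio that can be achieved from the matrix alone in polynomial time.
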